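\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{A}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teta}{\tilde\eta}
\newcommand{\heta}{\hat\eta}
\newcommand{\hg}{\hat\gamma}
\newcommand{\sn}[1]{\|#1\|_\infty}

\begin{document}

\title{Beyond Rao-Blackwellisation: efficient estimation\\
and optimal Metropolisation on the particle trellis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

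\begin{abstract}
A particle filter leaves behind a trellis of simulated states. Backward smoothing averages over all paths through this trellis and admits no further Rao-Blackwellisation. We show that it is nevertheless inefficient in general, as is the usual likelihood estimate, and we determine the best precision obtainable from the output of a bootstrap filter. The bound results from projecting each term of the usual asymptotic variance on the null space of the transition kernel. We attain it by reweighting the same particles, at the same order of cost as backward smoothing. The new weights are positive and preserve unbiasedness exactly, so the smoother can be Metropolised. When the transition laws form a complete family, as in the standard growth model, all first-order Monte Carlo error after the initial draw disappears. For long records from regular, strongly mixing models, the new likelihood estimate is asymptotically minimal in the convex order. This identifies the optimal acceptance rate. We also characterise those among these models in which $o(n)$ particles suffice for $n$ observations.
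\end{abstract}

\section{Introduction}

This paper asks how precisely smoothed expectations and likelihoods can be computed from the output of a particle filter. Consider a state-space model with latent Markov chain $X_{0:n}=(X_0,\dots,X_n)$ and observations $y_{0:n}$. The quantities of interest are the likelihood $Z_n$ and expectations $\E[h(X_{0:n})\mid y_{0:n}]$. A particle filter simulates $N$ states at each time and returns an unbiased estimate $Z_n^N$ of $Z_n$. Trajectories can then be obtained by following the genealogy of the particles, or by \emph{forward filtering backward sampling} (FFBS) \cite{DGA}, which may join any particle to any particle of the preceding generation.

Andrieu, Doucet and Holenstein \cite{ADH} removed the bias of the genealogical method by a Metropolis-Hastings (M-H) step based on $Z_n^N$. Olsson and Ryd\'en \cite{OR} showed that the same step corrects FFBS. They then Rao-Blackwellised their sampler by averaging over every path through the trellis of particles, an operation called \emph{backward smoothing}, and compared the resulting estimators in terms of precision and cost. Much is now known about these estimators. The asymptotic variance of backward smoothing is given in \cite{DDS,DGMO}, and cheaper approximations to it are analysed in \cite{DC}. The lognormal limit theorem of \cite{BDD} explains why a sampler driven by $Z_n^N$ needs $N$ proportional to $n$; see also \cite{PSGK}. These results describe given estimators. They do not say whether the sequence of improvements in \cite{OR} has reached its end.

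To pose that question one must say what an estimator does not know. We follow Kong et al.\ \cite{KMMNT}, who regard Monte Carlo integration as inference about an unknown reference measure. An estimator may thus evaluate the transition and emission densities freely, but it learns about the measure against which they are integrated only through simulation. General-purpose particle algorithms work in this way. Our results are as follows.

First, we find the information bound. The asymptotic variance of backward smoothing is a sum of squared norms, one for each time. The smallest possible variance is obtained by projecting each of the functions involved on the null space of the transition kernel (Theorem~\ref{thm:bound}). In particular, $Z_n^N$ is efficient only when every marginal smoothing distribution equals the corresponding filter distribution.

Second, we attain the bound. The filter is left unchanged, and each particle receives an extra weight computed from the backward transition probabilities. The resulting \emph{calibrated} smoother can be Metropolised exactly (Theorem~\ref{thm:exact}), and it attains the projected variance whenever the emission densities are positive and bounded (Theorem~\ref{thm:clt}). For many models, including the example of \cite{OR}, the null space is trivial. The calibrated smoother is then, to first order, as precise as if $X_1,\dots,X_n$ had been integrated out analytically.

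Third, we let $n$ grow with $N$ in strongly mixing models. Every uniformly integrable, unbiased competitor to the calibrated likelihood estimate is asymptotically larger in the convex order, and hence gives no higher acceptance rate (Theorem~\ref{thm:convex}). If the information bound is $o(n)$, the acceptance rate tends to one with $o(n)$ particles, and under a range condition $N\gg\sqrt{n\log n}$ is enough. If the bound is of order $n$, no way of organising the simulations can manage with $o(n^2)$ draws in total (Theorems~\ref{thm:long} and~\ref{thm:dich}).

Several ingredients come from the literature on a single integral. Owen and Zhou \cite{OZ} used the components of a mixture proposal as control variates, and Tan \cite{Tan} showed that such estimators are efficient in the framework of \cite{KMMNT}. Li, Chen and Tan \cite{LCT} used a fixed set of proposals and control variates inside a particle filter. Growing families of control variates are studied in \cite{OGC,PS}; the combination of ridge regression with sample splitting is that of \cite{OGC}, splitting to remove bias goes back at least to \cite{AW}, and the term calibration is from survey sampling \cite{DS}. Sequential quasi-Monte Carlo \cite{GC} beats the Monte Carlo rate by generating different particles, using Euclidean structure and an explicit map from uniform variables to states. To our knowledge, the information bound for the particle filter, its attainment by positive and exactly unbiased weights, and the optimality results for long records are new.

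We treat the bootstrap filter, and our optimality statements count simulated states, not arithmetic operations. For fixed $n$ the bound is attained at the $O(nN^2)$ cost of backward smoothing. The version used for long records costs $O(nN^3)$, so it saves time only when simulation or evaluation of the emission density is the main expense. Our lower bounds for samplers concern those driven by a likelihood estimate. They do not apply to conditional particle filters, which can mix rapidly with fixed $N$ \cite{KLSV} but do not estimate $Z_n$.

\section{Preliminaries}
\label{sec:prel}

The state space $\X$ is Polish. The transition kernel at time $k$ is $Q_k(x,dz)=q_k(x,z)\lambda_k(dz)$, with $\lambda_k$ a $\sigma$-finite reference measure. The initial law $\rho$ is written in the same way, with $q_0(x,z)$ not depending on $x$. The observations are fixed, and $g_k(x)$ is the emission density of $y_k$. Throughout we assume the following.

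\begin{assum}\label{A:g}
Each $g_k$ is positive and bounded.
\end{assum}

Put
\begin{equation}\label{eq:gamma}
\gamma_k(dx_{0:k})=\prod_{l=0}^k q_l(x_{l-1},x_l)\,g_l(x_l)\,\lambda_l(dx_l),\qquad Z_k=\gamma_k(1).
\end{equation}
The joint smoothing distribution is $\phi=\gamma_n/Z_n$, with marginals $\phi_{k|n}$. The filter is $\phi_k=\phi_{k|k}$ and the predictor is $\eta_k=\phi_{k-1}Q_k$, with $\eta_0=\rho$. Measures and their densities share a symbol. We write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm of $L^2(\eta_k)$, and $\zeta$ for a standard normal variable.

For $k\ge1$ the backward kernel acts by
\[
B_kf(z)=\frac{\int\phi_{k-1}(dx)\,q_k(x,z)f(x)}{\eta_k(z)} .
\]
It is the adjoint of the contraction $Q_k:L^2(\eta_k)\to L^2(\phi_{k-1})$. Hence the closure of its range is the orthogonal complement of
\[
\Null_k=\{v\in L^2(\eta_k):Q_kv=0\ \ \phi_{k-1}\text{-a.e.}\}.
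\]
We also set $\Null_0=\{v\in L^2(\rho):\rho(v)=0\}$, and let $P_k$ be the orthogonal projection on $\Null_k$. The condition $\Null_k=\{0\}$ says that the laws $Q_k(x,\cdot)$ form a \emph{complete} family, in the $L^2$ sense.

For a bounded measurable $h$ on $\X^{n+1}$ write $\bar h=h-\phi(h)$ and define the bounded functions
\[
H_k=\frac{d\phi_{k|n}}{d\eta_k},\qquad
\psi_k^h(z)=H_k(z)\,\E[h(X_{0:n})\mid X_k=z,\,y_{0:n}].
\]
The two variances to be compared are
\begin{equation}\label{eq:V}
V(h)=\sum_{k=0}^n\|\psi_k^h-\eta_k(\psi_k^h)\|_k^2,
\qquad
V_*(h)=\sum_{k=0}^n\|P_k\psi_k^h\|_k^2 .
\end{equation}
Here $V(1)$ is the asymptotic variance of $Z_n^N/Z_n$, and $V(\bar h)$ is that of the backward smoothing estimate of $\phi(h)$ \cite{DDS,DGMO}. Since $P_k$ annihilates constants, $V_*\le V$. Moreover $Q_kH_k=d\phi_{k-1|n}/d\phi_{k-1}$, so applying the contraction $Q_k$ to $(I-P_k)(H_k-1)$ gives
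\begin{equation}\label{eq:gap}
V(1)-V_*(1)\ \ge\ \sum_{k=0}^{n-1}\chi^2(\phi_{k|n}\,\|\,\phi_k).
\end{equation}
If the right-hand side vanishes then $H_k-1\in\Null_k$ for all $k$. Thus $V_*(1)=V(1)$ if and only if $\phi_{k|n}=\phi_k$ for every $k$.

\section{Algorithms}

\subsection{Particle smoothing as a statistical experiment}

The bootstrap filter draws $\xi_0^1,\dots,\xi_0^N$ independently from $\teta_0=\rho$. At time $k\ge1$ each particle chooses ancestor $i$ with probability $w_{k-1}^i\propto g_{k-1}(\xi_{k-1}^i)$ and then moves according to $Q_k$. Given the $\sigma$-field $\F_{k-1}$ generated by the earlier steps, the new particles are therefore independent with density
\[
\teta_k(z)=\sum_{i=1}^N w_{k-1}^i\,q_k(\xi_{k-1}^i,z).
\]
Let $\eta_k^N=N^{-1}\sum_j\delta_{\xi_k^j}$, $\phi_k^N=\sum_jw_k^j\delta_{\xi_k^j}$ and $Z_k^N=\prod_{l\le k}\eta_l^N(g_l)$. The backward probabilities and the particle backward kernel are
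\[
b_k^i(z)=\frac{w_{k-1}^i\,q_k(\xi_{k-1}^i,z)}{\teta_k(z)},\qquad
B_k^Nf(z)=\sum_ib_k^i(z)f(\xi_{k-1}^i),
\]
with $0/0=0$. Let $\gamma_k^N$ be the measure obtained from \eqref{eq:gamma} on replacing each $\lambda_l$ by $\eta_l^N(dz)/\teta_l(z)$. It gives the path with indices $j_{0:k}$ the mass
$Z_k^Nw_k^{j_k}\prod_{l=1}^kb_l^{j_{l-1}}(\xi_l^{j_l})$.
So $\gamma_n^N/Z_n^N$ is the law from which FFBS draws, and backward smoothing computes expectations under it.

Call the reference measures $(1+v_k)\lambda_k$, $0\le k\le n$, \emph{admissible} if $v_k\in\Null_k$ and $\sn{v_k}<1$. With respect to them the $q_k$ are still transition densities, except at starting points that are almost surely never visited. We thus obtain a second model with the same functions $q_k$ and $g_k$. Its likelihood is $Z_n\phi(\prod_k(1+v_k(x_k)))$, and the law of the filter output under it has density
\begin{equation}\label{eq:LR}
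\prod_{k=0}^n\prod_{j=1}^N\bigl(1+v_k(\xi_k^j)\bigr)
\end{equation}
with respect to the original law.

By an \emph{estimator} we mean a measurable function of the filter output, possibly randomised. It may depend in any way on the functions $q_k$, $g_k$ and $h$, but it must be the same for all admissible reference measures. A likelihood estimator is \emph{exact} if it is non-negative and unbiased under each of them. A program that is handed routines for simulating transitions and evaluating densities is an estimator in this sense, because two admissible models differ only in what the simulator returns.

By \eqref{eq:LR}, the unordered particle clouds form a sufficient statistic. As $\gamma_n^N$ is a function of them, conditioning on this statistic cannot improve it. The statistic is not complete, however. Indeed,
\begin{equation}\label{eq:known}
\int b_k^i(z)\,\teta_k(dz)=w_{k-1}^i ,
\end{equation}
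so averaging the backward kernel over the new particles should return the previous filter. The amount by which it fails to do so is observable and has mean zero. We use it to correct the weights.

\subsection{Calibrated independent Metropolis-Hastings sampler}

Fix $k\ge1$. We summarise $b_k(z)$ by a vector $\Phi(z)\in\R^d$, $d\le N$, in one of two ways.
\begin{itemize}
\item \emph{Cell features.} Given a partition $A_1,\dots,A_d$ of $\X$, put $\Phi_r=B_k^N1_{A_r}$.
\item \emph{Edge features.} Given $R$ such that $q_k(x,z)\le Rq_k(x',z)$ for all $x,x',z$, put $d=N$ and $\Phi_i=b_k^i/(Rw_{k-1}^i)^{1/2}$.
\end{itemize}
In both cases $|\Phi|\le1$ in the Euclidean norm, and $\teta_k(\Phi)$ is known from \eqref{eq:known}. Furthermore,
\begin{equation}\label{eq:rep}
B_k^Nf=c\cdot\Phi\quad\text{with}\quad
|c|^2\le d\,\sn f^2\ \ \text{(cells)},\qquad |c|^2\le R\,\sn f^2\ \ \text{(edges)}.
\end{equation}
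This holds for $f$ constant on each cell in the first case, and for every bounded $f$ in the second. Let $N=2m$ be even and let $\eps>0$.

\begin{alg}[calibration at time $k$]\label{alg:cal}\leavevmode
\begin{enumerate}
\item Set $\hat\Sigma=m^{-1}\sum_{j\le m}\Phi(\xi_k^j)\Phi(\xi_k^j)^{\mathsf T}$ and $D_j=(\hat\Sigma+\eps I)^{-1}\Phi(\xi_k^j)$ for $j\le m$.
\item Set $S_l=\sum_{i=m+1}^{m+l}\{\Phi(\xi_k^i)-\teta_k(\Phi)\}$ for $0\le l\le m$.
\item Let $\tau$ be the first $l$ with $\max_{j\le m}|D_j\cdot S_l|>m/2$, or $\tau=m$ if there is none.
\item Set $a_k^j=1-D_j\cdot S_\tau/m$ for $j\le m$.
\item Obtain $a_k^j$ for $j>m$ by exchanging the two halves of the sample.
\end{enumerate}
\end{alg}

With $\tau=m$ these would be the weights of a split-sample regression estimator, and they could be negative. Truncating them would introduce bias. Stopping the martingale $S_l$ keeps them positive without doing so.

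Put $a_0^j=1$ and $\heta_k=N^{-1}\sum_ja_k^j\delta_{\xi_k^j}$. Define $\hg_k$ by replacing each $\lambda_l$ in \eqref{eq:gamma} by $\heta_l(dz)/\teta_l(z)$, and set
\[
\hat Z_n=\hg_n(1),\qquad \hat\phi=\hg_n/\hat Z_n,\qquad W=\hat Z_n/Z_n .
\]
The mass of each path is thus multiplied by $\prod_ka_k^{j_k}$. This preserves the Markov structure of the trellis and leads to the following sampler.

\begin{alg}[calibrated independent M-H sampler]\label{alg:MH}
Given the current trellis, trajectory and estimate $\hat Z_n$:
\begin{enumerate}
\item Run a new bootstrap filter and apply Algorithm~\ref{alg:cal} for $k=1,\dots,n$.
\item Set $\alpha_0^j=1$ and $\alpha_k^j=a_k^j\sum_ib_k^i(\xi_k^j)\alpha_{k-1}^i$. Set $\hat Z_n^*=Z_n^N\sum_jw_n^j\alpha_n^j$.
\item Draw $J_n$ with probabilities proportional to $w_n^j\alpha_n^j$. For $k=n,\dots,1$ draw $J_{k-1}$ with probabilities proportional to $b_k^i(\xi_k^{J_k})\alpha_{k-1}^i$.
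\item Accept the new trellis and the trajectory $(\xi_k^{J_k})_{k=0}^n$ with probability $1\wedge\hat Z_n^*/\hat Z_n$. Otherwise keep the current ones.
\end{enumerate}
\end{alg}

All proofs are in the appendix.

\begin{thm}\label{thm:exact}
Let $N\eps\ge16$. Then $1/4\le a_k^j\le7/4$ for all $k$ and $j$, and $\E[\hg_n(h)]=\gamma_n(h)$ for all bounded $h$. In particular $\hat Z_n$ is exact. Algorithm~\ref{alg:MH} is an independent M-H sampler, and under its stationary distribution the trajectory has law $\phi$.
\end{thm}

The stationary acceptance rate is $\E[W\wedge W^*]$, where $W^*$ is an independent copy of $W$. We use the same formula to define the acceptance rate of any exact estimator. As in \cite{OR}, one may draw several trajectories from the current trellis, or record the average $\hat\phi(h)$ over all of them.

\subsection{Efficiency}

From now on we assume that $\eps=\eps_N$ satisfies
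\begin{equation}\label{eq:eps}
120\,(\log N)/N\le\eps_N\le1,\qquad \eps_N\to0 .
\end{equation}
For cell features we also require that the partitions are nested as $N$ grows, that together they generate the Borel $\sigma$-field, and that $d_N\eps_N\to0$. The choice $d_N\le N^{1/4}$, $\eps_N=N^{-1/3}$ serves for all models.

With this choice the expected cost is $O(nN^2)$. Forming the features takes $O(N^2)$ operations per time step, and the linear algebra takes $O(Nd^2)$. The test in Step~3 of Algorithm~\ref{alg:cal} costs $O(N^2d)$, but it is needed only if $\max_l|S_l|>m\eps/2$. By Doob's inequality this has probability at most $4/(m\eps^2)$.

The error of backward smoothing at time $k$ is, to first order, a sample average of $\psi_k^h$. Calibration removes the part of this function lying in the closed range of $B_k$, which leaves $P_k\psi_k^h$.

\begin{thm}\label{thm:clt}
Fix $n$ and a bounded $h$, and use either type of features. As $N\to\infty$,
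\[
\sqrt N\,(W-1)\Rightarrow{\rm N}(0,V_*(1)),\qquad
\sqrt N\,\{\hat\phi(h)-\phi(h)\}\Rightarrow{\rm N}(0,V_*(\bar h)),
\]
and second moments converge. Moreover, the time-average variance constant $\sigma_\infty^2$ of $\hat\phi(h)$ along the chain of Algorithm~\ref{alg:MH} satisfies $N\sigma_\infty^2\to V_*(\bar h)$.
\end{thm}

For the converse we need enough admissible perturbations.

\begin{assum}\label{A:dense}
The bounded elements of $\Null_k$ are dense in $\Null_k$ for each $k$.
\end{assum}

This is automatic for $k=0$, for complete families and for finite $\X$. Let $\mathcal T$ be the space of $v=(v_0,\dots,v_n)$ with $v_k\in\Null_k$ bounded. Write $\E_{N,v}$ and $\phi_{N,v}$ for the expectation and the smoothing distribution under the reference measures $(1+v_k/\sqrt N)\lambda_k$.

\begin{thm}\label{thm:bound}
Assume A\ref{A:dense}. Let $\ell\ge0$ be continuous, even, and non-decreasing on $[0,\infty)$. Every sequence of estimators $T_N$ satisfies
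\[
\sup_{\substack{I\subset\mathcal T\\ I\text{ finite}}}\ \liminf_{N\to\infty}\ \max_{v\in I}\
\E_{N,v}\,\ell\bigl(\sqrt N\{T_N-\phi_{N,v}(h)\}\bigr)
\ \ge\ \E\,\ell\bigl(V_*(\bar h)^{1/2}\zeta\bigr).
\]
If $\ell$ is bounded, equality holds for $T_N=\hat\phi(h)$. The same statements hold for estimation of the log-likelihood, with $V_*(1)$ and $T_N=\log\hat Z_n$.
\end{thm}

\subsection{Long records}

We now let $n\to\infty$, using edge features with $R=q_+/q_-$ and $\eps_N=120(\log N)/N$. The constants $q_\pm$ are those of the usual strong mixing condition.

\begin{assum}\label{A:mix}
There are positive finite constants such that $q_-\le q_k\le q_+$ and $g_-\le g_k\le g_+$ for all $k\ge0$.
\end{assum}

The distance from $H_k$ to the range of the backward kernel is measured by
\[
\K_k(\eps)=\inf_f\bigl\{\|H_k-B_kf\|_k^2+\eps\sn f^2\bigr\},
\]
which decreases to $\|P_kH_k\|_k^2$ as $\eps\downarrow0$.

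\begin{thm}\label{thm:long}
Assume A\ref{A:mix}. There is a constant $C$, depending only on $q_\pm$ and $g_\pm$, such that for all $n$ and all even $N$ with $\eps_N\le1$,
\[
\E\log\frac{Z_n}{\hat Z_n}\ \le\ e_{n,N}:=\frac CN\Bigl(1+\sum_{k=1}^n\K_k(\eps_N)\Bigr).
\]
Consequently $\E|W-1|\le\sqrt{2e_{n,N}}$, and the acceptance rate is at least $1-\sqrt{2e_{n,N}}$. In particular, if $H_k=B_kf_k$ with $f_k$ bounded uniformly in $k$ and $n$, then the acceptance rate tends to one whenever $N/\sqrt{n\log n}\to\infty$.
\end{thm}

Sharp results require a version of A\ref{A:dense} that is uniform in time.

\begin{assum}\label{A:unif}
For each $\delta>0$ there is $b<\infty$ such that, for all $1\le k\le n$, one can find $f_k$ and $v_k\in\Null_k$, both bounded by $b$, with $\|H_k-B_kf_k-v_k\|_k\le\delta$.
\end{assum}

\begin{prop}\label{prop:unif}
Assume A\ref{A:dense} and A\ref{A:mix}. Suppose that $\lambda_k=\lambda$ for all $k$, that $q_k=q$ for $k\ge1$, and that the $g_k$ lie in a compact subset of $L^2(\lambda)$. Then A\ref{A:unif} holds.
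\end{prop}

The compactness condition holds for every record if, for instance, the observation space is compact and the emission density is bounded and continuous in the observation.

\begin{thm}\label{thm:convex}
Assume A\ref{A:mix} and A\ref{A:unif}. Let $n\to\infty$ with $n/N$ bounded and $V_*(1)/N\to s^2$.
\begin{enumerate}
\item[(i)] We have $W\Rightarrow\exp(s\zeta-s^2/2)$, and the acceptance rate of Algorithm~\ref{alg:MH} tends to $2\prob(\zeta>s/\sqrt2)$.
\item[(ii)] Let $Z_n'$ be any exact estimators for which $W'=Z_n'/Z_n$ is uniformly integrable. Then every subsequential limit in law $W_\infty$ of $W'$ satisfies
\[
\E\,\varphi(W_\infty)\ge\E\,\varphi\bigl(\exp(s\zeta-s^2/2)\bigr)
\]
for all convex $\varphi:[0,\infty)\to\R$. The upper limit of the acceptance rate of $Z_n'$ is at most $2\prob(\zeta>s/\sqrt2)$.
\end{enumerate}
\end{thm}

For $Z_n^N$ the limit in (i) holds with $V(1)$ in place of $V_*(1)$ \cite{BDD}. Uniform integrability in (ii) excludes only samplers that need unboundedly many iterations to reach stationarity. Indeed, after $r$ steps from a proposed trellis the law of the chain is at most $r+1$ times the proposal law, whereas the target has density $W'$.

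The last theorem goes beyond the bootstrap filter. A \emph{simulation scheme} is any randomised procedure that repeatedly chooses a time $k$ and, if $k\ge1$, a state $x$ already drawn at time $k-1$, and then receives a draw from $Q_k(x,\cdot)$. Its choices may depend on the functions $q_k,g_k$ and on all earlier draws. This covers arbitrary resampling rules, adjustment multipliers, adaptive sample sizes and repeated passes through the data. Exactness is defined as before.

\begin{thm}\label{thm:dich}
Assume A\ref{A:mix} and A\ref{A:unif}.
\begin{enumerate}
\item[(i)] If $V_*(1)/n\to0$, there is a sequence $N=o(n)$ along which the acceptance rate of Algorithm~\ref{alg:MH} tends to one.
\item[(ii)] If $\liminf V_*(1)/n>0$, the acceptance rate tends to zero for every exact estimator computed from a simulation scheme with $o(n^2)$ draws in total.
\end{enumerate}
\end{thm}

In the setting of Proposition~\ref{prop:unif}, case (i) includes every model whose transition laws form a complete family.

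\subsection{Including a parameter}

Suppose that the model depends on a parameter $\theta$ with prior density $\pi$, and that $\theta^*$ is proposed from a density $p(\cdot\mid\theta)$. Run Steps 1--3 of Algorithm~\ref{alg:MH} under $\theta^*$ and accept with probability
\[
1\wedge\frac{\pi(\theta^*)\,p(\theta\mid\theta^*)\,\hat Z_n^*}{\pi(\theta)\,p(\theta^*\mid\theta)\,\hat Z_n}.
\]
This is the construction of \cite{ADH}, and by Theorem~\ref{thm:exact} the stationary law of $\theta$ and the trajectory is their joint posterior. For $u,u^*\ge0$ we have
\[
|uW\wedge u^*W^*-u\wedge u^*|\le u|W-1|+u^*|W^*-1|.
\]
Hence the stationary acceptance rate differs from that of the sampler using the true likelihood by at most twice the posterior mean of $\E|W-1|$. Theorem~\ref{thm:long} bounds this quantity. The convex order in Theorem~\ref{thm:convex} is also the relevant comparison here, since for given noise laws it orders both the acceptance rates and the asymptotic variances of such samplers \cite{AV}.

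\section{Examples}

\emph{The growth model.} The example studied in \cite{ADH,OR} is
\[
X_k=\mu_k(X_{k-1})+U_k,\qquad Y_k=X_k^2/20+U_k',\qquad
\mu_k(x)=\frac x2+\frac{25x}{1+x^2}+8\cos(1.2k),
\]
with Gaussian initial state and Gaussian noise. Consider more generally a model on $\R^p$ satisfying A\ref{A:g}, with a positive initial density and additive ${\rm N}(0,\Gamma)$ state noise, $\Gamma$ non-singular. Suppose that each $\mu_k$ is continuously differentiable with a non-singular Jacobian at some point.

Then $\Null_k=\{0\}$ for $k\ge1$. To see this, let $v\in\Null_k$. The filter is equivalent to Lebesgue measure and $\mu_k$ is a diffeomorphism near that point. So for almost every $\mu$ in some ball, the integral of $v$ against ${\rm N}(\mu,\Gamma)$ converges absolutely and vanishes. The Laplace transform of $v(z)\exp(-z^{\mathsf T}\Gamma^{-1}z/2)$ therefore exists and vanishes on an open set, and $v=0$.

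Thus A\ref{A:dense} holds, and of the $n+1$ terms in \eqref{eq:V} only the first survives:
\[
V_*(h)=\Var_\rho(\psi_0^h),\qquad V_*(1)=\chi^2(\phi_{0|n}\,\|\,\rho).
\]
This is the variance of importance sampling for $X_0$ alone, with all later states integrated out exactly. If the probabilities $\rho(A_r)$ of the cells are supplied as extra information, Algorithm~\ref{alg:cal} can also be applied at time $0$, with $\Phi_r=1_{A_r}$. The proof of Theorem~\ref{thm:clt}, with the identity in place of $B_0$ and $0$ in place of $P_0$, then gives errors of order $o(N^{-1/2})$.

\emph{An incomplete family.} Let $X_k=(X_k',X_k'')$, where $X_k''$ is conditionally independent of $X_{k-1}$ given $X_k'$, and suppose that the laws of $X_k'$ given $X_{k-1}$ form a complete family. Then $\Null_k$ consists of the $v$ with $\E_{\eta_k}[v\mid X_k']=0$. Truncating and recentring shows that A\ref{A:dense} holds. For $k\ge1$ the $k$th term of $V_*(h)$ is $\E_{\eta_k}\Var_{\eta_k}(\psi_k^h\mid X_k')$, so only the error due to sampling $X_k''$ is unavoidable.

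\emph{A random walk on the circle.} Let the increments be wrapped Laplace with scale $\sigma$, so that $Q=(1-\sigma^2\partial^2)^{-1}$, and let $\rho$ be uniform. Suppose that the $g_k$ are bounded below, and bounded together with two derivatives, uniformly in $k$. Then A\ref{A:mix} holds. The density $\phi_{k|n}$ is the product of $g_k$ and two images under $Q$ of uniformly bounded functions, so it has a uniformly bounded second derivative. Hence $H_k=B_kf_k$ with
\[
f_k=(\phi_{k|n}-\sigma^2\phi_{k|n}'')/\phi_{k-1}
\]
uniformly bounded. By Theorem~\ref{thm:long}, $N\gg\sqrt{n\log n}$ particles give an acceptance rate tending to one.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}

We have $|D_j|\le1/\eps$, and the increments of $S_l$ have norm at most $2$. Hence $|D_j\cdot S_\tau|\le m/2+2/\eps\le3m/4$, which gives the bounds on $a_k^j$. Given $\F_{k-1}$ and the first half of the sample, the $D_j$ are fixed, $S_l$ is a centred martingale and $\tau$ is a bounded stopping time. So $\E[a_k^j\mid\F_{k-1},\xi_k^j]=1$ for $j\le m$, and likewise for $j>m$. It follows that $\E[\heta_k(F)\mid\F_{k-1}]=\teta_k(F)$ for every bounded $\F_{k-1}$-measurable function $F$.

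Define
\[
h_k(x_{0:k})=\int h(x_{0:n})\prod_{l>k}g_l(x_l)\,Q_l(x_{l-1},dx_l),\qquad M_k=\hg_k(h_k),
\]
and $M_{-1}=\gamma_n(h)$. Put $F_0^N=g_0h_0$ and, for $k\ge1$,
\begin{equation}\label{eq:FN}
F_k^N(z)=\frac{g_k(z)}{\teta_k(z)}\int\hg_{k-1}(dx_{0:k-1})\,q_k(x_{k-1},z)\,h_k(x_{0:k-1},z).
\end{equation}
We have $\hg_{k-1}\le2^k\gamma_{k-1}^N$, and the last marginal of $\gamma_{k-1}^N$ is $Z_{k-1}^N\phi_{k-1}^N$. So the integral vanishes where $\teta_k$ does, and $|F_k^N|\le2^n\sn h\prod_l\sn{g_l}$. By construction,
\begin{equation}\label{eq:mart}
M_k=\heta_k(F_k^N),\qquad M_{k-1}=\teta_k(F_k^N).
\end{equation}
Thus $(M_k)$ is a martingale and $\E\hg_n(h)=\gamma_n(h)$. The algorithm makes no use of the reference measures, so the same argument applies under every admissible choice of them. It also applies to $\gamma_n^N$, with all $a_k^j=1$.

Let $\Psi$ be the law of the filter output $\xi$. Steps 2 and 3 of Algorithm~\ref{alg:MH} are the forward recursion and backward sampling for the finite chain with law $\hat\phi$, so the proposal is $\Psi(d\xi)\hat\phi(dx_{0:n})$. The measure $\Psi(d\xi)\hg_n(dx_{0:n})/Z_n$ has marginal $\phi$ by unbiasedness, and has density $W$ with respect to the proposal. Step 4 is the M-H rule for this target. \qed

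\subsection{The error of one calibration step}

\begin{lem}\label{lem:one}
Let $k\ge1$ and $120(\log N)/N\le\eps\le1$. Let the bounded function $F$ and the vector $c$ be $\F_{k-1}$-measurable, let $v\in\Null_k$, and put $r=F-c\cdot\Phi-v$. Then, with a universal constant $C$,
\begin{multline*}
N\,\E\bigl[\{\heta_k(F)-\teta_k(F)-\eta_k^N(v)\}^2\bigm|\F_{k-1}\bigr]\\
\le C\Bigl\{\teta_k(r^2)+\eps|c|^2+\frac{\teta_k(v^2)}{N\eps}+\frac{\sn F^2}N\Bigr\}.
\end{multline*}
\end{lem}

\begin{proof}
Since $\gamma_{k-1}^N$ is unbiased and all weights are positive, the particles at time $k-1$ almost surely avoid any given $\phi_{k-1}$-null set. Hence $\teta_k(v^2)<\infty$ and $\teta_k(vb_k^i)=w_{k-1}^iQ_kv(\xi_{k-1}^i)=0$. In particular
\begin{equation}\label{eq:orth}
\teta_k(v)=0,\qquad\teta_k(v\Phi)=0 .
\end{equation}
We work conditionally on $\F_{k-1}$. Write $\nu=\teta_k$, let $\nu_m$ be the empirical measure of the first half of the sample, and put $\Sigma=\nu(\Phi\Phi^{\mathsf T})$ and $A=(\hat\Sigma+\eps I)^{-1}$.

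We first show that early stopping is rare. The matrix Chernoff bound \cite{Tropp} states that the average of $m$ independent positive semi-definite $d\times d$ matrices with mean $I$ and norm at most $K$ has an eigenvalue below $1/2$ with probability at most $de^{-m/(8K)}$. Apply it to the matrices
\[
(\Sigma+\eps I)^{-1/2}\{\Phi(\xi_k^j)\Phi(\xi_k^j)^{\mathsf T}+\eps I\}(\Sigma+\eps I)^{-1/2},
\]
for which $K=2/\eps$. As $m\eps\ge60\log N$, the event $\mathcal G=\{\Sigma+\eps I\preceq2(\hat\Sigma+\eps I)\}$ fails with probability at most $Ne^{-m\eps/16}\le N^{-2}$. On $\mathcal G$, every vector $x$ satisfies
\begin{equation}\label{eq:good}
(Ax)^{\mathsf T}\Sigma(Ax)\le2x^{\mathsf T}Ax\le2|x|^2/\eps .
\end{equation}
Given the first half, and on $\mathcal G$, the increments of $D_j\cdot S_l$ are therefore independent and centred, bounded by $2/\eps$, with variance at most $2/\eps$. Bernstein's maximal inequality and a union bound over $j$ give
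\begin{equation}\label{eq:stop}
\prob(\tau<m)\le N^{-2}+2m\,e^{-3m\eps/56}\le2N^{-2}.
\end{equation}

Next let $\hat c=A\nu_m(F\Phi)$. This vector minimises $\nu_m((F-x\cdot\Phi)^2)+\eps|x|^2$ over $x$, so $|\hat c|^2\le\sn F^2/\eps$. Also $\sum_{j\le m}(a_k^j-1)F(\xi_k^j)=-\hat c\cdot S_\tau$. The quantity to be bounded thus equals $(U+U')/N$, where
\[
U=\sum_{j>m}\{e(\xi_k^j)-\nu(e)\}+\hat c\cdot(S_m-S_\tau),\qquad e=r+(c-\hat c)\cdot\Phi,
\]
and $U'$ is the same expression with the halves exchanged. By optional stopping and \eqref{eq:stop}, the last term of $U$ has second moment at most $2m\sn F^2/(\eps N^2)\le2m\sn F^2/N$. The sum has second moment at most $m\E\nu(e^2)$. So it remains to bound $\E[(\hat c-c)^{\mathsf T}\Sigma(\hat c-c)]$.

The complement of $\mathcal G$ contributes at most $2N^{-2}(|c|^2+\sn F^2/\eps)$, which is of the required order. On $\mathcal G$ we use \eqref{eq:good} and
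\[
\hat c-c=Ax_1+Ax_2-\eps Ac,\qquad x_1=\nu_m(r\Phi),\quad x_2=\nu_m(v\Phi).
\]
For the first term,
\[
x_1^{\mathsf T}Ax_1=\sup_x\bigl\{\nu_m\bigl(2r\,x\cdot\Phi-(x\cdot\Phi)^2\bigr)-\eps|x|^2\bigr\}\le\nu_m(r^2),
\]
which has mean $\nu(r^2)$. For the second, \eqref{eq:orth} gives $\E[x_2^{\mathsf T}Ax_2]\le\E|x_2|^2/\eps\le\nu(v^2)/(m\eps)$. For the third, $\eps^2c^{\mathsf T}Ac\le\eps|c|^2$.
\end{proof}

Taking $c=0$ and $v=0$ gives
\begin{equation}\label{eq:crude}
\E\bigl[\{\heta_k(F)-\teta_k(F)\}^2\bigm|\F_{k-1}\bigr]\le C\sn F^2/N .
\end{equation}
This bound is elementary for $k=0$, and also for $\eta_k^N$ in place of $\heta_k$.

\subsection{Proof of Theorem~\ref{thm:clt}}

Put $F_k=Z_n\psi_k^h$. This is the function \eqref{eq:FN} with $\gamma_{k-1}$ and $\eta_k$ in place of $\hg_{k-1}$ and $\teta_k$.

\emph{Consistency.} By \eqref{eq:mart} and \eqref{eq:crude}, applied with horizon $k-1$, we have $\E|\hg_{k-1}(f)-\gamma_{k-1}(f)|\to0$ for bounded $f$. Truncation and unbiasedness extend this to $f\in L^1(\gamma_{k-1})$. The same holds for $\gamma_{k-1}^N$. In particular,
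\begin{equation}\label{eq:lln}
\teta_k(f)\to\eta_k(f)\quad\text{in probability, for all }f\in L^1(\eta_k).
\end{equation}
If $f(x_{0:k-1},z)$ is integrable for $\gamma_{k-1}\otimes\lambda_k$, then dominated convergence, with bound $2\gamma_{k-1}(|f(\cdot,z)|)$, yields
\[
\int\E\bigl|(\hg_{k-1}-\gamma_{k-1})(f(\cdot,z))\bigr|\,\lambda_k(dz)\to0,
\]
and likewise for $\gamma_{k-1}^N$. So for bounded $f$ the functions $\teta_k$, $\teta_kF_k^N$ and $\teta_kB_k^Nf$ converge to $\eta_k$, $\eta_kF_k$ and $\eta_kB_kf$ in $L^1(\lambda_k)$, in probability. Since $F_k^N$, $B_k^Nf$ and their limits are uniformly bounded, it follows that
\begin{equation}\label{eq:cons}
\teta_k\bigl((F_k^N-F_k)^2\bigr)+\teta_k\bigl((B_k^Nf-B_kf)^2\bigr)\to0\quad\text{in probability}.
\end{equation}

\emph{Linearisation.} Let $u_k=P_kF_k$ and $\delta>0$. Choose a bounded $u_k^\delta$ with $\|u_k-u_k^\delta\|_k\le\delta$, taking $u_0^\delta=u_0$. For $k\ge1$ choose a bounded $f$ with $\|F_k-u_k-B_kf\|_k\le\delta$. For cell features take $f$ constant on the cells of one of the partitions; such functions are dense in $L^2(\phi_{k-1})$. Put
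\[
R_k=\sqrt N\,\{M_k-M_{k-1}-(\eta_k^N-\teta_k)(u_k^\delta)\},
\]
so that $R_0=0$. Apply Lemma~\ref{lem:one} with $F=F_k^N$, $v=u_k$ and $c$ from \eqref{eq:rep}. We have $\eps|c|^2\to0$ and $N\eps\to\infty$, so \eqref{eq:orth}, \eqref{eq:lln} and \eqref{eq:cons} give
\[
\E[R_k^2\mid\F_{k-1}]\le C\delta^2+o_\prob(1).
\]
By \eqref{eq:crude} the left-hand side is also bounded uniformly in $N$. Hence $\limsup\E R_k^2\le C\delta^2$. The $R_k$ are martingale differences, and so
\begin{equation}\label{eq:lin}
\begin{gathered}
\limsup_{N\to\infty}\E\bigl[\sqrt N\{\hg_n(h)-\gamma_n(h)\}-L_N^\delta\bigr]^2\le Cn\delta^2,\\
L_N^\delta=\sqrt N\sum_{k=0}^n(\eta_k^N-\teta_k)(u_k^\delta).
\end{gathered}
\end{equation}
Revealing the particles one at a time, $L_N^\delta$ is a sum of $(n+1)N$ martingale differences of size $O(N^{-1/2})$. By \eqref{eq:lln} its predictable variance tends to $\sum_k\Var_{\eta_k}(u_k^\delta)$. It is therefore asymptotically normal, and it has bounded fourth moments. Letting $\delta\downarrow0$ shows that
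\[
\sqrt N\{\hg_n(h)-\gamma_n(h)\}/Z_n\Rightarrow{\rm N}(0,V_*(h)),
\]
with uniformly integrable squares.

Apply this to $1$ and to $\bar h$. The variable $G=\sqrt N\{\hat\phi(h)-\phi(h)\}$ equals $\sqrt N\hg_n(\bar h)/(Z_nW)$, so it has the stated limit. Separating the cases $W\ge1/2$ and $W<1/2$ gives
\[
|G|\le2\sqrt N|\hg_n(\bar h)|/Z_n+2\sn{\bar h}\sqrt N|W-1|,
\]
so $G^2$ is uniformly integrable.

\emph{The Markov chain.} Let $K$ be the transition operator of the chain of trellises, acting on $L^2(W\Psi)$. It is self-adjoint, and $G$ has mean zero under $W\Psi$. With stars denoting an independent copy,
\begin{equation}\label{eq:form}
\langle G,KG\rangle=\E[(W\wedge W^*)GG^*]+\E[(W-W^*)_+G^2].
\end{equation}
This formula holds for every square-integrable function. As the minimum is a positive semi-definite kernel, it shows that $K$ is a positive operator. Further, $W\le\bar w:=2^n\prod_k\sn{g_k}/Z_n$, so $K$ is minorised by $1/\bar w$ times its stationary law. Its spectrum on mean-zero functions thus lies in $[0,1-1/\bar w]$. From $N\sigma_\infty^2=\langle G,(I+K)(I-K)^{-1}G\rangle$ we get
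\[
0\le N\sigma_\infty^2-\E[WG^2]\le2\bar w\,\langle G,KG\rangle .
\]
Now $W$ is bounded and tends to one in probability, $G^2$ is uniformly integrable, and $\E G\to0$. So \eqref{eq:form} tends to zero and $\E[WG^2]\to V_*(\bar h)$. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Give $\mathcal T$ the norm $\|v\|^2=\sum_k\|v_k\|_k^2$. By \eqref{eq:LR} and \eqref{eq:lln}, the log-likelihood ratio of $v$ against $0$ is
\begin{equation}\label{eq:lan}
\sqrt N\sum_k\eta_k^N(v_k)-\tfrac12\|v\|^2+o_\prob(1).
\end{equation}
The first term is linear in $v$. By \eqref{eq:orth} and the martingale central limit theorem it converges in law to ${\rm N}(0,\|v\|^2)$. Expanding $\prod_k(1+v_k(x_k)/\sqrt N)$ under $\phi$ gives
\begin{equation}\label{eq:deriv}
\sqrt N\{\phi_{N,v}(h)-\phi(h)\}\to\sum_k\langle\psi_k^{\bar h},v_k\rangle_k=\sum_k\langle P_k\psi_k^{\bar h},v_k\rangle_k .
\end{equation}
By A\ref{A:dense}, this linear functional on $\mathcal T$ has norm $V_*(\bar h)^{1/2}$.

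We now use the local asymptotic minimax theorem \cite[Theorem~3.11.5]{VW}. It applies to experiments indexed by a linear subspace of a Hilbert space that have the expansion \eqref{eq:lan}, and to a parameter whose rescaled increments converge to a continuous linear functional of norm $\sigma$. It states that the minimax risk in Theorem~\ref{thm:bound} is then at least $\E\ell(\sigma\zeta)$. This is the lower bound.

By \eqref{eq:lin}, the variable $G$ and the log-likelihood ratio are jointly asymptotically normal under $v=0$, with covariance equal to the limit in \eqref{eq:deriv}. Le Cam's third lemma then gives $\sqrt N\{\hat\phi(h)-\phi_{N,v}(h)\}\Rightarrow{\rm N}(0,V_*(\bar h))$ under every $v$. This proves equality for bounded $\ell$. For the log-likelihood, \eqref{eq:deriv} holds with $H_k$ in place of $\psi_k^{\bar h}$, and the argument is the same. \qed

\subsection{Proof of Theorem~\ref{thm:long}}

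In this subsection $C$ depends only on $q_\pm$ and $g_\pm$. We use two standard consequences of A\ref{A:mix} \cite[Section~4.3]{CMR}. For $l\le k$, the likelihood $\beta_{l|k}(x)$ of $y_{l+1:k}$ given $X_l=x$ satisfies $\sup\beta_{l|k}/\inf\beta_{l|k}\le q_+/q_-$. Given $y_{0:k}$, the latent chain has transition kernels with Dobrushin coefficient at most $\varrho=1-q_-/q_+$. Since $H_k\propto g_k\beta_{k|n}$, we also have $1/C\le H_k\le C$.

Take $h=1$ in \eqref{eq:mart} and put $\Delta_k=M_k/M_{k-1}-1$. The $\Delta_k$ are martingale differences and $W=\prod_k(1+\Delta_k)$.

\begin{lem}\label{lem:unif}
We have $1/C\le1+\Delta_k\le C$, and $\E\{\teta_k(f)-\eta_k(f)\}^2\le C\sn f^2/N$ for bounded $f$. For $k\ge1$, bounded $f$ and $v\in\Null_k$,
\[
N\,\E\{\Delta_k-\eta_k^N(v)\}^2\le C\Bigl\{\|H_k-B_kf-v\|_k^2+\eps(1+\sn f^2)+\frac{\|v\|_k^2}{N\eps}\Bigr\}.
\]
\end{lem}

\begin{proof}
Let $\hat\phi_l$ be the normalised last marginal of $\hg_l$. Put $\check\eta_l=\hat\phi_{l-1}Q_l$, with $\check\eta_0=\rho$, and let $\check\phi_l\propto g_l\check\eta_l$ be its exact update. The function $G_l=g_l\check\eta_l/\teta_l$ lies between $1/C$ and $C$, and
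\[
\hat\phi_l(f)=\frac{\heta_l(G_lf)}{\heta_l(G_l)},\qquad
\check\phi_l(f)=\frac{\teta_l(G_lf)}{\teta_l(G_l)} .
\]
Because $a_l^j\ge1/4$, the first denominator is bounded below. So by \eqref{eq:crude}, every bounded $\F_{l-1}$-measurable $f$ with $\check\phi_l(f)=0$ satisfies
\begin{equation}\label{eq:local}
\E[\hat\phi_l(f)^2\mid\F_{l-1}]\le C\sn f^2/N .
\end{equation}

Now fix $k$ and a deterministic $f$. The exact filter started from a law $\nu$ at time $l$ assigns to $f$ at time $k$ the value $T_l(\nu)=\nu(\beta_{l|k}f_l)/\nu(\beta_{l|k})$. Here $f_l(x)=\E[f(X_k)\mid X_l=x,y_{0:k}]$ has oscillation at most $2\varrho^{k-l}\sn f$. Since $T_l(\check\phi_l)=T_{l-1}(\hat\phi_{l-1})$,
\[
\hat\phi_k(f)-\phi_k(f)=\sum_{l=0}^k\{T_l(\hat\phi_l)-T_l(\check\phi_l)\}
=\sum_{l=0}^k\frac{\hat\phi_l\bigl(\beta_{l|k}\{f_l-T_l(\check\phi_l)\}\bigr)}{\hat\phi_l(\beta_{l|k})}.
\]
By \eqref{eq:local} the $l$th term has $L^2$ norm at most $C\varrho^{k-l}\sn f/\sqrt N$. The same argument with all $a_l^j=1$ applies to $\phi_k^N$. Hence
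\begin{equation}\label{eq:unif}
\E\{\hat\phi_k(f)-\phi_k(f)\}^2+\E\{\phi_k^N(f)-\phi_k(f)\}^2\le C\sn f^2/N,
\end{equation}
which gives the claim about $\teta_k$.

By \eqref{eq:FN} and \eqref{eq:mart}, $1+\Delta_k=\heta_k(F)$, where
\[
F(z)=\frac{H_k(z)\,\check\eta_k(z)}{\teta_k(z)\,\check\eta_k(H_k)},\qquad\teta_k(F)=1 .
\]
This function lies between $1/C$ and $C$, and so does $1+\Delta_k$. Apply \eqref{eq:unif} at time $k-1$ to $q_k(\cdot,z)$, $fq_k(\cdot,z)$ and $Q_kH_k$. All denominators are bounded below, so for every $z$,
\[
\E\{F(z)-H_k(z)\}^2\le C/N,\qquad\E\{B_k^Nf(z)-B_kf(z)\}^2\le C\sn f^2/N .
\]
As $\teta_k\le C\eta_k$ and $1/N\le\eps$, the last claim follows from Lemma~\ref{lem:one} and \eqref{eq:rep}.
\end{proof}

On the range of $\Delta_k$ we have $x-\log(1+x)\le Cx^2$. Therefore $\E\log(1/W)\le C\sum_k\E\Delta_k^2$. Now use $\E\Delta_0^2\le C/N$ and Lemma~\ref{lem:unif} with $v=0$, and minimise over $f$. The additive term $\eps$ is absorbed, because $\|H_k-B_kf\|_k\ge1-\sn f$ implies $\K_k(\eps)\ge\eps/2$. This proves the first bound.

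Since $\E\log(1/W)$ is the Kullback-Leibler divergence of $\Psi$ from $W\Psi$, Pinsker's inequality gives the bound on $\E|W-1|$. Also
\[
\E[W\wedge W^*]=1-\tfrac12\E|W-W^*|\ge1-\E|W-1| .
\]
Under the range condition $\K_k(\eps)=O(\eps)$, so $e_{n,N}=O(1/N+n(\log N)/N^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:unif}}

Under A\ref{A:mix} the measure $\lambda$ is finite, and the densities $\eta_k$ and $\phi_k$ are uniformly bounded above and below. So for $k\ge1$, $\Null_k$ is the null space $\Null$ of $Q$ on $L^2(\lambda)$. The operator $Q$ and its adjoint $Q^*$ are Hilbert-Schmidt, hence compact. It follows that the functions $\eta_k=Q^*\phi_{k-1}$ and $\beta_{k|n}/\sup\beta_{k|n}$ range over relatively compact sets. Multiplication of uniformly bounded functions is continuous in $L^2(\lambda)$. Hence the pairs $(\eta_k,\phi_{k|n})$ have compact closure $\mathcal C$ in $L^2(\lambda)^2$.

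Let $(\eta,p)\in\mathcal C$, so that $q_-\le\eta\le q_+$. The functions $Q^*f+\eta v$, with $f$ and $v\in\Null$ bounded, are dense in $L^2(\lambda)$. Indeed, a function $u$ orthogonal to all of them lies in $\Null$, and A\ref{A:dense} then gives $\int\eta u^2d\lambda=0$. So $\|p-Q^*f-\eta v\|_{L^2(\lambda)}<\delta\sqrt{q_-}$ for some such $f$ and $v$. This inequality persists in a neighbourhood of $(\eta,p)$, so finitely many pairs $(f,v)$ serve for all of $\mathcal C$. Finally,
\[
H_k-B_k(f/\phi_{k-1})-v=(\phi_{k|n}-Q^*f-\eta_kv)/\eta_k ,
\]
which gives A\ref{A:unif}. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Fix $\delta\in(0,1)$, take $f_k,v_k$ from A\ref{A:unif}, and put $v_0=H_0-1$. Projecting on $\Null_k$ gives $\|P_kH_k-v_k\|_k\le\delta$, so $\|v_k\|_k\le C$. Here $C$ may depend on the bound for $n/N$, but not on $\delta$. Every subsequence has a further subsequence along which
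\[
\frac1N\sum_k\|v_k\|_k^2\to\kappa,\qquad
\frac1N\sum_k\langle H_k,v_k\rangle_k\to\kappa',\qquad
|\kappa-s^2|+|\kappa'-s^2|\le C\delta .
\]
We work along such a subsequence.

Put $\ell_k=\eta_k^N(v_k)$ and $L=\sum_k\ell_k$. By Lemma~\ref{lem:unif}, $N^{-1}\sum_k\teta_k(v_k^2)\to\kappa$ in $L^1$. This is the predictable variance of $L$, viewed as a sum over single particles of martingale differences of size $O(1/N)$. It is also the compensator of $\sum_k\ell_k^2$ and of $N^{-1}\sum_k\eta_k^N(v_k^2)$, whose terms have second moments $O(N^{-2})$. Therefore
\begin{equation}\label{eq:L}
L\Rightarrow{\rm N}(0,\kappa),\qquad
\sum_k\ell_k^2\to\kappa,\qquad
\frac1N\sum_k\eta_k^N(v_k^2)\to\kappa,
\end{equation}
the last two limits holding in $L^1$.

\emph{Part (i).} The variables $R_k=\Delta_k-\ell_k$ are martingale differences, with $R_0=0$. Lemma~\ref{lem:unif} gives $\limsup\sum_k\E R_k^2\le C\delta^2$. For $1+x\in[1/C,C]$ and all real $y$,
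\[
|\log(1+x)-x+y^2/2|\le C\{|y|^3+(x-y)^2+|y|\,|x-y|\},
\]
as one sees by separating the cases $|x|\le2|y|$ and $|x|>2|y|$. Take $x=\Delta_k$ and $y=\ell_k$, and sum over $k$. Since $\sum_k\E|\ell_k|^3=O(nN^{-3/2})$, the Cauchy-Schwarz inequality and \eqref{eq:L} give
\[
\limsup\E|\log W-L+\kappa/2|\le C\delta .
\]
As $\delta$ is arbitrary, $\log W\Rightarrow{\rm N}(-s^2/2,s^2)$. Both $W$ and its limit have mean one, so $W$ is uniformly integrable and the acceptance rate converges. For $s>0$ its limit is
\[
2\E\bigl[e^{s\zeta-s^2/2};\,\zeta<\zeta^*\bigr]=2\prob(\zeta+s<\zeta^*)=2\prob(\zeta>s/\sqrt2),
\]
and for $s=0$ it is one.

\emph{Part (ii).} Uniform integrability gives $\E W_\infty=1$, so the case $s=0$ is Jensen's inequality. Let $s>0$ and take $\delta$ so small that $\kappa>0$. Passing to a further subsequence, we may assume $(W',L)\Rightarrow(W_\infty,L_\infty)$.

By the bound on the Dobrushin coefficients, $\sum_kv_k(X_k)$ has variance $O(n)$ under $\phi$. Its mean is $\sum_k\langle H_k,v_k\rangle_k$ and its absolute value is $O(n)$. So for any sequence $t_n=O(1/n)$,
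\begin{equation}\label{eq:Zt}
\phi\Bigl(\prod_k\{1+t_nv_k(x_k)\}\Bigr)=\exp\Bigl(t_n\sum_k\langle H_k,v_k\rangle_k\Bigr)+o(1).
\end{equation}
For real $t$ and large $N$, the measures $(1+tv_k/N)\lambda_k$ are admissible. Let $\Lambda_t$ be the corresponding density \eqref{eq:LR}. Exactness of $Z_n'$ and \eqref{eq:Zt} give $\E[W'\Lambda_t]\to e^{t\kappa'}$. Moreover,
\[
\log\Lambda_t=tL-\frac{t^2}{2N}\sum_k\eta_k^N(v_k^2)+O(1/N),
\]
where the remainder is uniform and the middle term is bounded. In particular $\Lambda_t^2$ is at most a constant times $\Lambda_{2t}$, so $\E[W'\Lambda_t^2]$ is bounded. For any event $\mathcal A$,
\[
\E[W'\Lambda_t;\mathcal A]^2\le\E[W'\Lambda_t^2]\,\E[W';\mathcal A],
\]
and hence $W'\Lambda_t$ is uniformly integrable. Using \eqref{eq:L} we obtain
\[
\E\bigl[W_\infty\exp(tL_\infty-t^2\kappa/2)\bigr]=e^{t\kappa'}\qquad\text{for all }t\in\R .
\]
Thus weighting by $W_\infty$ changes the law of $L_\infty$ from ${\rm N}(0,\kappa)$ to ${\rm N}(\kappa',\kappa)$. That is,
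\[
\E[W_\infty\mid L_\infty]=\exp\Bigl(\frac{\kappa'}\kappa L_\infty-\frac{\kappa'^2}{2\kappa}\Bigr).
\]
The right-hand side is lognormal with mean one, and its logarithm has variance $\kappa'^2/\kappa$. Conditional Jensen gives the claimed inequality with this variance in place of $s^2$. Now let $\delta\downarrow0$ and use Fatou's lemma, after subtracting an affine minorant from $\varphi$.

Finally, the acceptance rate of $Z_n'$ converges along the subsequence to $\E[W_\infty\wedge W_\infty^*]$. The minimum is concave in each argument, so two applications of the convex order bound this by the limit in (i). \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

\emph{Part (i).} With $f_k$ from A\ref{A:unif} we have $\|H_k-B_kf_k\|_k^2\le\|P_kH_k\|_k^2+\delta^2$. Hence
\[
\sum_{k=1}^n\K_k(\eps)\le V_*(1)+n(\delta^2+\eps b^2).
\]
It follows that $K_n=\sup_{N\ge\sqrt n}\sum_k\K_k(\eps_N)$ is $o(n)$. Choose even $N\ge\sqrt n$ with $N=o(n)$ and $K_n=o(N)$, and apply Theorem~\ref{thm:long}.

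\emph{Part (ii).} Take $v_k$ as in the preceding proof, with $\delta$ so small that $\sum_k\langle H_k,v_k\rangle_k\ge c_0n$ for some $c_0>0$ and all large $n$. Let $b$ bound all the $v_k$, and let $T=o(n^2)$ bound the number of draws. Fix $t>0$ and consider the reference measures $(1-tv_k/n)\lambda_k$, which are admissible for large $n$.

Under them, the record of the simulation scheme has density $\Lambda=\prod(1-tv_k(z)/n)$, the product being over all draws $z$ and their times $k$. The law of each draw is absolutely continuous with respect to its reference measure. So $Q_kv_k$ vanishes almost surely at every starting point used, and each $v_k(z)$ has conditional mean zero. From $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$ we get
\[
\E[1/\Lambda]\le(1+2t^2b^2/n^2)^T\to1 .
\]
Let $W'$ be the estimator divided by $Z_n$. Exactness and \eqref{eq:Zt} give $\E[W'\Lambda]\le e^{-tc_0}+o(1)$. By the Cauchy-Schwarz inequality,
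\[
\E[W'\wedge W'^*]\le\bigl(\E\sqrt{W'}\bigr)^2\le\E[W'\Lambda]\,\E[1/\Lambda]\le e^{-tc_0}+o(1).
\]
Since $t$ is arbitrary, the acceptance rate tends to zero. \qed

\end{document}
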